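# On Event-Based Control of Nonlinear Systems under Denial-of-Service: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of De Persis and Tesi on event-based control of nonlinear systems under Denial-of-Service. The setting is theirs: an ISS-Lyapunov function whose gain obeys a growth condition, attacks with a minimal length and a bounded average duration, and bounded retransmission delays. The state estimate follows, with better constants, from one triangle inequality at a maximum point of a weighted Lyapunov function. Under local Lipschitz conditions, and when the decay rate in the estimate is nonnegative, the quotient rule gives the semi-global lower bound on the time from a successful update to the next attempt. The original statement prints its threshold with a fraction inverted. We show that the state estimate is unaffected by this, while the sampling bound needs the correction.

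## I. Introduction

When a feedback loop is closed over a network, an adversary who jams the channel can force the actuator to work with an outdated measurement. Such Denial-of-Service (DoS) attacks need not obey any statistical law. One therefore asks what can be guaranteed from bounds on their duration alone.

In [2], De Persis and Tesi answer this question for linear systems, using the event-based sampling of Tabuada [5]. In [1], they treat nonlinear systems that admit an input-to-state stability (ISS) Lyapunov function with a growth condition on its gain. Their main result is an explicit estimate of the state [1, Theorem 2], which they complete with a minimal inter-sampling time [1, Theorem 3]. In [4], Doostmohammadian and Meskin carry the same stability argument over to finite-time stability. The journal version of [1] is [3]. Its full text was not available to us, so our comparisons refer to [1] and [4].

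The known proof has several stages. A lemma bounds the sample held by the actuator through the inverse of the ISS gain. This bound is turned into a differential inequality with memory, which is integrated over each attack, in two cases in [1] and by the comparison lemma in [4]. The growth estimates are then chained with the decay estimates that hold between attacks. The inter-sampling time is obtained in [1] from the Gronwall–Bellman inequality.

The objective of this note is to reach the same conclusions without these stages. The argument has the following features:

i) It examines a single instant. If the estimate failed, then at a maximum point of a weighted Lyapunov function the sampling error would be a nonzero sum of three vectors, each at most a quarter as long as the sum.

ii) It improves the constants. In the notation below, $\lambda+2\mu$ can be replaced by $c\lambda+\max\{\mu-\lambda,0\}$.

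iii) Under the Lipschitz conditions of [1], it gives the inter-sampling time by differentiating one quotient.

The model, the assumptions and the triggering rule come from [1]. The bound on the time lost to retransmissions, which we reprove in one line, comes from [2]. Testing a derivative where a function dominates its own past is the classical device of Razumikhin and Halanay for delay equations [6], [7]. The inter-sampling bound we obtain is Tabuada's [5], and our quotient is a change of variable that removes his Riccati equation. The contribution here is the argument in i) and the constant in ii). No result of these works is used in the proofs.

Section II sets up the control system, and Section III contains the assumptions and their immediate consequences. Section IV proves the state estimate and Section V the sampling bound. Section VI concludes. The Appendix shows that the sampling bound is false under the threshold as printed in [1].

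## II. Framework and problem overview

Consider the system $\dot x=f(x,u)$ with a smooth feedback $k$. As usual $f$ is continuous, so that solutions under a constant input exist and are continuously differentiable. Suppose that a smooth function $V$, class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2,\gamma_2$ and a constant $\lambda>0$ satisfy, for all $x$ and $e$,

$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|), \tag{1}$$

$$\nabla V(x)\,f(x,k(x+e))\le-\lambda V(x)+\gamma_2(\|e\|). \tag{2}$$

Attacks occupy disjoint intervals $H_n=[h_n,h_n+\tau_n)$, with $h_n\ge0$. The sensor attempts to transmit at times $0=t_0<t_1<\cdots$, and we put $\Delta_j:=t_{j+1}-t_j$. An attempt *fails* if it lies in some $H_n$, and *succeeds* otherwise.

Let $\hat x(t)$ be the state at the last successful attempt in $[0,t]$. The input is $u=k(\hat x)$. Before the first success we set $\hat x=0$, following [1], where the zero start-up input is identified with $k(0)$. Write

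$$e(t):=\hat x(t)-x(t),\qquad v(t):=V(x(t)),$$

so that the closed loop is $\dot x=f(x,k(x+e))$.

Fix $c\in(0,1)$. The attempts are scheduled as follows.

i) After a success at $t_j$, the time $t_{j+1}$ is the infimum of the later times at which, with the sample $x(t_j)$ held, the inequality

$$\gamma_2(4\|e(t)\|)\le\lambda(1-c)\,v(t) \tag{3}$$

is violated. If there are none, $t_{j+1}=\infty$.

ii) After a failure at $t_j$, the sensor retransmits with any delay $0<\Delta_j\le\Delta_*$, where $\Delta_*<\infty$.

The problem is to bound $\|x(t)\|$ from above and the intervals generated by rule i) from below.

## III. A preparatory analysis

### A. Assumptions

Let $\Xi(t):=[0,t]\cap\bigcup_nH_n$, and let $|\cdot|$ denote the Lebesgue measure of a set.

**Assumption 1.** The attacks satisfy $\tau_*:=\inf_n\tau_n>0$, and for some $\kappa\ge0$ and $\tau>0$ one has $|\Xi(t)|\le\kappa+t/\tau$ for all $t\ge0$.

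**Assumption 2.** For some $\mu>0$ one has $\gamma_2(4r)\le\mu\,\alpha_1(r)$ for all $r\ge0$.

By (1), Assumption 2 gives

$$\gamma_2(4\|x\|)\le\mu V(x)\quad\text{for all }x. \tag{4}$$

Notice that rule i) does yield $t_{j+1}>t_j$. If $x(t_j)\neq0$, this follows from continuity. If $x(t_j)=0$, then $e=-x$ while this sample is held, so $\dot v\le\mu v$ by (2) and (4). The state then stays at the origin and $t_{j+1}=\infty$.

A solution is thus built attempt by attempt on a maximal interval $[0,T)$. The time $T$ can be finite only if $x$ is unbounded or $t_j\to T$.

### B. Time lost to retransmissions

Let $D(t)$ be the measure of the part of $[0,t]$ covered by the intervals $[t_j,t_{j+1})$ that start with a failure. Thus $D$ is continuous, with slope $1$ after a failure and slope $0$ after a success. Put

$$\theta:=1+\Delta_*/\tau_* .$$

If $t_j\in H_n$, then $[t_j,t_{j+1})\subset[h_n,h_n+\theta\tau_n)$, because $\tau_n+\Delta_*\le\theta\tau_n$. Hence

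$$D(t)\le\sum_{h_n\le t}\min\{\theta\tau_n,\,t-h_n\}\le\theta\,|\Xi(t)|\le\theta\Big(\kappa+\frac t\tau\Big). \tag{5}$$

## IV. Stability under DoS-induced actuation delay

We can now state and prove the main result.

**Theorem 1.** *Consider the control system of Section II under Assumptions 1 and 2. Take any*

$$\rho\ \ge\ \rho_0:=c\lambda+\max\{\mu-\lambda,0\},$$

*and set $\gamma:=\exp(\kappa\rho\theta)$ and $\beta:=c\lambda-\rho\theta/\tau$. Then every solution satisfies*

$$\|x(t)\|\le\alpha_1^{-1}\big(\gamma\exp(-\beta t)\,\alpha_2(\|x(0)\|)\big) \tag{6}$$

*for all $t\in[0,T)$. If the attempts do not accumulate in finite time, then $T=\infty$.*

*Proof.* Define

$$z(t):=\exp\big(c\lambda t-\rho D(t)\big)\,v(t).$$

It suffices to show that $z\le z(0)$. Indeed, (1) and (5) then give (6), and (6) excludes finite escape.

Suppose not. Then there is a $t>0$ with $z(t)=\max_{[0,t]}z>z(0)$. In particular $v(t)>0$. Let $t_j<t\le t_{j+1}$, and let $E$ be the left limit of $e$ at $t$. The left derivative of $z$ at $t$ is nonnegative, so (2) gives

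$$\gamma_2(\|E\|)\ \ge\ \big(\lambda(1-c)+\rho d\big)\,v(t)\ >\ 0, \tag{7}$$

where $d$ is the slope of $D$ on $(t_j,t_{j+1})$. Thus $E\ne0$, and $\gamma_2(4\|E\|)>\lambda(1-c)v(t)$. By (3), this cannot happen after a success. So $t_j$ is a failure, $d=1$, and (7) yields

$$\gamma_2(\|E\|)\ \ge\ \max\{\lambda,\mu\}\,v(t). \tag{8}$$

Let $s$ be the first attempt in the run of consecutive failures that contains $t_j$. Since $\rho\ge c\lambda$, the exponential weight in $z$ does not increase on $[s,t]$. Hence $z(s)\le z(t)$ implies $v(s)\le v(t)$. It follows that

$$\gamma_2(4\|y\|)\le\max\{\lambda,\mu\}\,v(t)\qquad\text{for }y=x(t),\ x(s),\ e(s). \tag{9}$$

For $x(t)$ and $x(s)$, use (4). For $e(s)$ with $s>0$, use (3), which holds just before $s$ and persists at $s$ because a failure does not reset $e$. If $s=0$, then $e(s)=-x(s)$ and (4) applies again.

By (8) and (9), each of these three vectors has norm at most $\|E\|/4$. But $\hat x$ is constant on $[s,t)$, so

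$$E=e(s)+x(s)-x(t).$$

Therefore $\|E\|\le\frac34\|E\|$, which contradicts $E\neq0$. $\square$

**Remark 1.** The choice $\rho=\lambda+2\mu$ is admissible and gives

$$\gamma=\exp\Big(\kappa(\lambda+2\mu)\Big(1+\frac{\Delta_*}{\tau_*}\Big)\Big),\qquad \beta=c\lambda-\frac{\lambda+2\mu}{\tau}\Big(1+\frac{\Delta_*}{\tau_*}\Big).$$

This is exactly the estimate of [1, Theorem 2], here for every $\tau>0$. That theorem presupposes a finite sampling rate, as stated at the start of [1, Section V].

The ideal logic of [1, Theorem 1] retransmits exactly when an attack ends. In that case $D(t)\le|\Xi(t)|$ replaces (5), and the same proof gives (6) with $\theta=1$, without conditions on $\tau_*$ or $\Delta_*$.

**Remark 2.** The right-hand side of (6) is a class $\mathcal{KL}$ bound precisely when $\beta>0$, that is, when

$$\tau>\frac{\rho}{c\lambda}\,\theta. \tag{10}$$

For $\rho=\lambda+2\mu$, this is the threshold intended in [1], as its formula for $\beta$ and its linear counterpart [2, Theorem 3] show. It is printed there as $\tau>\frac{c\lambda}{\lambda+2\mu}\theta$.

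The choice $\rho=\rho_0$ always gives a weaker requirement than $\rho=\lambda+2\mu$. If $\mu\ge\lambda$, then $\rho_0<\mu$, so the certified fraction $1/\tau$ of time under attack more than doubles. If $\mu\le\lambda$, then (10) reduces to $\tau>\theta$.

## V. Finite sampling rate

We now add the regularity conditions of [1, Section V].

**Assumption 3.** The maps $(x,e)\mapsto f(x,k(x+e))$ and

$$\varphi(b):=\alpha_1^{-1}\Big(\frac{\gamma_2(4b)}{\lambda(1-c)}\Big),\qquad b\ge0,$$

are locally Lipschitz.

Both maps vanish at the origin, the first because (1) and (2) make $x=0$ an equilibrium when $e=0$. So for each $r>0$ there are $L,\sigma>0$ such that

$$\|f(x,k(x+e))\|\le L(\|x\|+\|e\|),\qquad \varphi(\|e\|)\le\|e\|/\sigma \tag{11}$$

whenever $\|x\|\le r$ and $\|e\|\le2r$.

Consider a solution with $\|x\|\le r$ on $[0,T)$, and a success $t_j$ with $t_{j+1}<\infty$. By Section III-A, $x(t_j)\ne0$. On $[t_j,t_{j+1}]$ put

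$$a:=\|x\|,\qquad b:=\|x(t_j)-x\|,$$

so that $a+b\ge\|x(t_j)\|>0$. These functions are Lipschitz in time, and $|\dot a|,|\dot b|\le\|\dot x\|\le L(a+b)$ almost everywhere. Hence, almost everywhere,

$$\frac{d}{dt}\,\frac{b}{a+b}=\frac{a\dot b-b\dot a}{(a+b)^2}\le L.$$

The quotient is $0$ at $t_j$. At $t_{j+1}$, before any reset, (3) is an equality. So $a\le\varphi(b)\le b/\sigma$ by (1) and (11), and the quotient is at least $\sigma/(1+\sigma)$. Consequently

$$\Delta_j\ \ge\ \frac{\sigma}{L(1+\sigma)}\ >\ \frac1{2L}\ln\frac{3\sigma+1}{\sigma+1}, \tag{12}$$

where the second inequality is $w>\ln(1+w)$ with $w=2\sigma/(1+\sigma)$. This leads to the following result.

**Theorem 2.** *In the setting of Theorem 1, let Assumption 3 hold, and let the retransmission delays be at least some $\delta>0$. Then every solution exists and satisfies (6) for all $t\ge0$.*

*Suppose in addition that $\beta\ge0$, as is the case under (10). Given $R>0$, take $L$ and $\sigma$ as in (11) for $r=\alpha_1^{-1}(\gamma\alpha_2(R))$, and let*

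$$\varepsilon_R:=\frac1{2L}\ln\frac{3\sigma+1}{\sigma+1}.$$

*Then every solution with $\|x(0)\|\le R$ satisfies $\Delta_j>\varepsilon_R$ after each success. Hence $\Delta_j\ge\min\{\delta,\varepsilon_R\}$ for all $j$.*

*Proof.* If $T<\infty$, then (6) bounds $\|x\|$ on $[0,T)$ by some $r$. By (12) and $\delta>0$, the attempts cannot accumulate, which contradicts Theorem 1. If $\beta\ge0$ and $\|x(0)\|\le R$, then (6) gives $\|x\|\le\alpha_1^{-1}(\gamma\alpha_2(R))$ at all times, so (12) applies with this radius. $\square$

**Remark 3.** For $\rho=\lambda+2\mu$, the radius $r$ and the constants $L$, $\sigma$, $\varepsilon_R$ are those of [1, Theorem 3]. Two points in that statement have been made explicit, and neither can be avoided.

First, the triggering rule does not schedule retransmissions, and [1] leaves their timing open. Its conclusion that $\Delta_j\ge\varepsilon_R$ for all $j$ requires them to be that far apart. This is the case $\delta\ge\varepsilon_R$ of Theorem 2.

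Second, the sampling bound needs the threshold to be read as in (10). The Appendix gives a counterexample under the printed one.

## VI. Conclusions

Under the assumptions of [1], the state estimate for event-based control under DoS follows from a first-derivative test and one triangle inequality. Neither a bound on the held sample nor an integration over the attacks is needed, and the constants improve. With the threshold corrected, the sampling bound follows from the bounded speed of the relative error $\|e\|/(\|x\|+\|e\|)$. We have not addressed whether $\rho_0$ is optimal, or what remains true without Assumption 2.

## VII. Appendix

**The printed threshold does not imply the sampling bound.** Consider the scalar system

$$\dot x=x+u-u^2x,\qquad k(x)=-2x,\qquad V(x)=x^2 .$$

With $u=-2(x+e)$ one has $\dot V\le-2x^2-4xe\le-x^2+4e^2$. Thus (1), (2) and Assumptions 2 and 3 hold with

$$\alpha_1(r)=\alpha_2(r)=r^2,\qquad\gamma_2(r)=4r^2,\qquad\lambda=1,\qquad\mu=64.$$

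For $c=3/4$, condition (3) reads $|e|\le|x|/16$.

Let all retransmission delays equal $1$. For an integer $N\ge1$, let $H_0=[0,N)$ and $H_n=[N+2n,N+2n+1)$ for $n\ge1$. Assumption 1 holds with $\kappa=0$ and $\tau=\tau_*=1$, and $\theta=2$. The printed condition is $1>\frac{3/4}{129}\cdot2$, which is true. Since $\gamma=1$, the number $\varepsilon_R$ for $R=1$ does not depend on $N$.

Start from $x(0)=1$. The input is zero until the success at time $N$, when $x(N)=A:=\exp(N)$. From then on, while this sample is held and $x>0$,

$$\dot x=(1-4A^2)x-2A\le-3A^2x .$$

The next attempt occurs when $x=16A/17$, hence within a time $\ln(17/16)/(3A^2)$. For large $N$ this is smaller than $\varepsilon_R$. $\square$
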